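\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,natbib,enumerate}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}
\newtheorem{rem}[lemma]{Remark}

\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\obs}{\bm\eta_{\mathcal G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MSE}{MSE}
\allowdisplaybreaks

\begin{document}

\title[On the price of max-stability]{On the price of max-stability in the reconstruction of random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A continuous max-stable random field with standard negative exponential margins is observed at $d$ points. How much accuracy is lost if its deterministic interpolation has to be a field of the same kind? We show that all such interpolations are max-linear, and that one of them has mean squared error at most $C\Delta^{1/d}$ at every point. Here $\Delta$ is the mean squared error of the conditional expectation at that point and $C$ is an absolute constant. The exponent $1/d$ is optimal for every $d$. For all $d$ and $\delta$, we determine up to a logarithmic factor how large the best max-linear error can be when $\Delta\le\delta$. As $d\to\infty$, this worst case tends to zero if and only if $\log(1/\delta)/\sqrt d\to\infty$.
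\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\citet{fz17}, extending \citet{fhz15}, reconstruct a standard max-stable random field $\bm\eta$ from its values $\eta_{s_1},\dots,\eta_{s_d}$ by a \emph{generalized max-linear model} $\hat\eta_t=\max_j\eta_{s_j}/g_j(t)$. The reconstruction is a function of the data, and it is itself standard max-stable. For kernel weights they prove that its mean squared error (MSE) vanishes as the grid becomes dense. If max-stability were not required, one would use the conditional expectation, whose error is
\[
\Delta(t):=E\left(\big(\eta_t-E(\eta_t\mid\eta_{s_1},\dots,\eta_{s_d})\big)^2\right).
\]
We ask what the requirement costs. For a Gaussian field the analogous requirement costs nothing, because the conditional expectation is linear and hence Gaussian.

Write $\Lambda(t)$ for the smallest MSE of a generalized max-linear model at $t$. Theorem \ref{the:main} shows that, whatever the dependence structure,
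\begin{equation}\label{eq:main}
\Delta(t)\le\Lambda(t)\le 6000\,\Delta(t)^{1/d}.
\end{equation}
The upper bound is achieved by explicit weights. The constant is not optimized, but the exponent cannot be improved for any $d$. The case $\Delta(t)=0$ implies that every deterministic, standard max-stable interpolation is max-linear. So the loss cannot be avoided by a different construction.

For large grids we study the largest value of $\Lambda(t)$ that is compatible with $\Delta(t)\le\delta$. Theorem \ref{the:worst} gives it up to absolute constants if $\delta\ge e^{-2d}$, and up to a logarithmic factor otherwise. In particular, there are fields for which the conditional expectation has error at most $e^{-\sqrt d}$, while $\Lambda(t)$ exceeds an absolute constant, and $\sqrt d$ is the largest order for which this can happen. These fields depend on $d$. For a fixed continuous field and nested grids, $\Delta(t)\to0$ does imply $\Lambda(t)\to0$ (Proposition \ref{prop:fixed}).

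Max-linear prediction goes back to \citet{dr89,dr93}, who project onto max-linear spans in the $L^1$-distance of spectral functions. \citet{mss26} study the existence, non-uniqueness and computation of optimal weights, and \citet{rj24} characterize the vectors that survive a max-linear compression without loss. These papers optimize within the max-linear class. Outside of it, conditional distributions were derived by \citet{ws11} and \citet{de13}, and \citet{bs26} find asymptotically optimal homogeneous predictors of threshold exceedances. We know of no earlier bound on the max-linear error in terms of the unrestricted one. Our lower bounds for $\Delta(t)$ build on the distinction between extremal and sub-extremal functions in \citet{de13}; see also \citet{deo16}.

We use the terminology of \citet{fz17}. A max-stable random vector (rv) is \emph{standard} if its margins have the distribution function $e^x$, $x\le0$. A \emph{standard max-stable process} (SMSP) $\bm\eta=(\eta_t)_{t\in[0,1]^k}$ has continuous paths and standard max-stable finite dimensional distributions. By \citet{ghv90} it has a \emph{generator}, i.e., a continuous process $(Z_t)\ge0$ with $E(Z_t)=1$, $E(\sup_tZ_t)<\infty$ and
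\[
P(\eta_{t_1}\le y_1,\dots,\eta_{t_n}\le y_n)=\exp\Big(-E\big(\max_i\abs{y_i}Z_{t_i}\big)\Big),\qquad y_1,\dots,y_n\le0.
\]
Fix a grid $\mathcal G=\{s_1,\dots,s_d\}$ and put $\obs:=(\eta_{s_1},\dots,\eta_{s_d})$. The \emph{$D$-norm} of this rv is $\norm{\bm g}_D:=E(\max_j\abs{g_j}Z_{s_j})$. A \emph{weight vector} is a $\bm g\ge\bm0$ with $\norm{\bm g}_D=1$. It defines the predictor $\psi_{\bm g}(\obs)$, where
\[
\psi_{\bm g}(\bm y):=\max_{1\le j\le d}y_j/g_j,\qquad\bm y\in(-\infty,0)^d.
\]
Thus $\Lambda(t)$ is the infimum of $E((\eta_t-\psi_{\bm g}(\obs))^2)$ over all weight vectors. By a \emph{max-stable interpolation} we mean any SMSP $\hat{\bm\eta}$ such that each $\hat\eta_t$ is a measurable function of $\obs$ and $\hat\eta_{s_j}=\eta_{s_j}$ almost surely (a.s.) for all $j$.

When $t$ is fixed, we drop it from $\Delta$ and $\Lambda$ and write
\[
\bm X=(X_0,\dots,X_d):=-(\eta_t,\obs),\qquad \bm Z=(Z_0,\dots,Z_d):=(Z_t,Z_{s_1},\dots,Z_{s_d}),
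\]
with $\bm Z$ independent of $\bm X$. Every standard max-stable rv of dimension $d+1$ occurs as $-\bm X$, since it can be interpolated to an SMSP \citep[Example 2.2]{fz17}. Let $Q$ be the probability measure with density $Z_0$ with respect to $P$, and put $R_j:=Z_j/Z_0$. Unless stated otherwise, $j$ runs through $1,\dots,d$.

We may take $\bm X$ to be the componentwise minimum of a Poisson process $\Pi$ on $(0,\infty]^{d+1}\setminus\{\bm\infty\}$ with intensity $\mu(A)=\int_0^\infty P(r/\bm Z\in A)\,dr$. Operations on vectors are componentwise. For measurable $f\ge0$ and $0\le i\le d$ we have
\begin{align}
\int 1(x_i<\infty)f(\bm x)\,\mu(d\bm x)&=\int_0^\infty E\big(Z_if(rZ_i/\bm Z)\big)\,dr,\label{eq:tilt}\\
E(f(\bm X))&=\int E\big(1(x_i<X_i)f(\bm X\wedge\bm x)\big)\,\mu(d\bm x).\label{eq:mecke}
\end{align}
The first formula is a substitution. The second is Mecke's equation \citep[Theorem 4.1]{lp18}, applied to the a.s.\ unique point of $\Pi$ that attains $X_i$.

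Increasing events of a Poisson process are positively correlated, by the Harris--FKG inequality \citep[Theorem 20.4]{lp18}. The restrictions of $\Pi$ to $\{x_0\le u\}$ and $\{x_0>u\}$ are independent. Hence, for $u>0$ and Borel sets $B_1,\dots,B_n\subset\{x_0>u\}$,
\begin{equation}\label{eq:harris}
P(X_0>u,\ \Pi\text{ has a point in each }B_l)\ge e^{-u}\prod_{l=1}^n\left(1-e^{-\mu(B_l)}\right).
\end{equation}

\section{Max-linear models versus arbitrary predictors}

\subsection*{The mean squared error of a max-linear model}

Fix $t$. For a weight vector $\bm g$ put $\hat Z:=\max_jg_jZ_j$. By \citet[Lemma 2.4, Proposition 2.5]{fz17}, the predictor $\psi_{\bm g}(\obs)$ has the error
\begin{equation}\label{eq:mse}
\MSE(\bm g)=4-2\int_0^\infty\big(E\max(Z_0,u\hat Z)\big)^{-2}\,du.
\end{equation}
In particular $\MSE(\bm g)\le2$. They deduce $\MSE(\bm g)\le6E|Z_0-\hat Z|$. We need the following two-sided bound instead. Put
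\[
h(x,y):=\frac{(x-y)^2}{\max(x,y)},\qquad x,y\ge0,\qquad h(0,0):=0.
\]

\begin{lemma}\label{lem:h}
Every weight vector satisfies
\[
\tfrac34E\big(h(Z_0,\hat Z)\big)\le\MSE(\bm g)\le2E\big(h(Z_0,\hat Z)\big).
\]
\end{lemma}

\begin{proof}
For $u\in[0,1]$, the numbers $a_1(u):=E(u\hat Z-Z_0)_+$ and $a_2(u):=E(uZ_0-\hat Z)_+$ lie in $[0,1]$. Substituting $u\mapsto1/u$ on $(1,\infty)$ turns \eqref{eq:mse} into
\[
\MSE(\bm g)=2\sum_{l=1}^2\int_0^1\left(1-(1+a_l(u))^{-2}\right)du.
\]
Now use $3a/4\le1-(1+a)^{-2}\le2a$ for $a\in[0,1]$, together with $\int_0^1(a_1+a_2)\,du=E(h(Z_0,\hat Z))/2$.
\end{proof}

Let $\bm b\in[0,\infty)^d$ be a vector of weights that is not yet normalized. The variable $\max_jb_jZ_j$ can be too large or too small compared with $Z_0$. We measure the first effect by
\[
M_j(b):=E(bZ_j-Z_0)_+=E\big(\max(Z_0,bZ_j)\big)-1,\qquad b\ge0,
\]
and $M_j(\infty):=\infty$. This function is convex, with $M_j(0)=0$ and $M_j(b)\ge b-1$. So it attains each positive value exactly once. We measure the second effect by
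\[
W:=\min\big(1,\max_jb_jR_j\big),\qquad v:=E_Q(W).
\]

\begin{lemma}\label{lem:normalize}
If $v\ge1/2$, then
\[
\MSE\big(\bm b/\norm{\bm b}_D\big)\le8\Big(\Var_Q(W)+\sum_jM_j(b_j)\Big).
\]
For every $\bm b$ we have $\Lambda\le8\big(E_Q((1-W)^2)+\sum_jM_j(b_j)\big)$.
\end{lemma}

\begin{proof}
Put $V:=\max_jb_jZ_j$ and $\eps:=E(V-Z_0)_+\le\sum_jM_j(b_j)$. Since $E(V\wedge Z_0)=v$, we have $c:=\norm{\bm b}_D=v+\eps$. The function $h$ satisfies $h(x,y+z)\le h(x,y)+z$ for $z\ge0$, and $h(x,y)\le(x-y)^2/x$ for $x>0$. Hence
\[
E\big(h(Z_0,V/c)\big)\le E_Q\big((1-W/c)^2\big)+\frac\eps c=\frac{\Var_Q(W)+\eps^2}{c^2}+\frac\eps c.
\]
If $v\ge1/2$, then $c\ge\max(\eps,1/2)$, and the right-hand side is at most $4\Var_Q(W)+4\eps$. Lemma \ref{lem:h} gives the first claim. The second follows from it if $v\ge1/2$, and from $\Lambda\le2$ otherwise.
\end{proof}

\subsection*{Lower bounds for arbitrary predictors}

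No predictor can detect a change of $\Pi$ that leaves $X_1,\dots,X_d$ as they are. We use two such changes. The first inserts a point that is hidden at all grid points. The second exchanges a point that is visible only at $s_i$ for another one with the same $i$th coordinate.

\begin{lemma}\label{lem:hidden}
\begin{enumerate}[(i)]
\item With $Y:=\max_jR_jX_j$ we have
\begin{align*}
&\int E\big(1(X_j\le x_j\text{ for all }j)\,(X_0-x_0)_+^2\big)\,\mu(d\bm x)\\
&\qquad=\tfrac13E_Q\big((X_0-Y)_+^3\big)\le4\Delta.
\end{align*}
\item Fix $i\in\{1,\dots,d\}$ and an independent copy $\bm Z'$ of $\bm Z$. On $\{Z_i'>0\}$ put $\bm x':=x_iZ_i'/\bm Z'$, which is $\bm\infty$ if $x_i=\infty$. Then
\[
\int E\big(Z_i'\,1(X_j\le x_j\wedge x_j'\text{ for all }j\ne i)\,(X_0\wedge x_0'-x_0)_+^2\big)\,\mu(d\bm x)\le8\Delta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $E(X_0\mid X_1,\dots,X_d)=\varphi(X_1,\dots,X_d)$ and $f(\bm x):=(x_0-\varphi(x_1,\dots,x_d))^2$. Then $E(f(\bm X))=\Delta$.

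(i) By \eqref{eq:tilt} with $i=0$ we may put $x_0=r$ and $x_j=r/R_j$, and integrate with respect to $dr\,dQ$. The condition $X_j\le x_j$ for all $j$ then reads $r\ge Y$, which gives the equality. Under this condition $\bm X\wedge\bm x$ and $\bm X$ agree in the coordinates $1,\dots,d$. So \eqref{eq:mecke} with $i=0$ yields
\[
\Delta\ge E_Q\Big(1(Y<X_0)\int_Y^{X_0}\big(r-\varphi(X_1,\dots,X_d)\big)^2dr\Big)\ge\frac1{12}E_Q\big((X_0-Y)_+^3\big).
\]

(ii) The part of the integral where $X_i\le x_i$ is at most $4\Delta$, by (i) and $E(Z_i')=1$. For the remaining part consider the probability measure $1(x_i<X_i)Z_i'\,\mu(d\bm x)\,dP$. By \eqref{eq:tilt} and \eqref{eq:mecke}, both $\bm\xi:=\bm X\wedge\bm x$ and $\bm\xi':=\bm X\wedge\bm x'$ have the original law of $\bm X$ under this measure. Where the integrand is positive, we have $\xi_j=\xi_j'$ for $j=1,\dots,d$, and therefore
\[
(X_0\wedge x_0'-x_0)^2=(\xi_0'-\xi_0)^2\le2f(\bm\xi)+2f(\bm\xi').
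\]
So this part is at most $4\Delta$ as well.
\end{proof}

The functions $M_j$ link these bounds to max-linear models. We have $\mu(x_0>u,\,x_j\le bu)=uM_j(b)$. Thus \eqref{eq:harris} gives, for $J\subset\{1,\dots,d\}$, $u>0$ and $b_j\in[0,\infty]$,
\begin{equation}\label{eq:mask}
P(X_0>u,\ X_j\le b_ju\text{ for }j\in J)\ge e^{-u}\prod_{j\in J}\left(1-e^{-uM_j(b_j)}\right).
\end{equation}
In other words, the points that make a weight $b_j$ costly in Lemma \ref{lem:normalize} also hide other points at $s_j$. Put
\[
I_n(\theta):=\int_0^\infty u^2e^{-u}\left(1-e^{-\theta u}\right)^ndu.
\]

\begin{lemma}\label{lem:key}
Let $\theta>0$ and choose $\bm b$ such that $M_j(b_j)=\theta$ for all $j$. Then
\begin{enumerate}[(i)]
\item $I_d(\theta)\,E_Q((1-W)^2)\le32\Delta$,
\item $I_{d-1}(\theta)\,v\Var_Q(W)\le128\,d(1+\theta)\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
As before, put $x_0=r$ and $x_j=r/R_j$. If $W<1$, then $x_j\ge b_jr/W$ for all $j$, where $r/0=\infty$.

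(i) Let $W<1$ and $u:=r(2-W)\le r/W$. On the event in \eqref{eq:mask} with $J=\{1,\dots,d\}$, the integrand in Lemma \ref{lem:hidden}(i) is at least $r^2(1-W)^2$. Integrating over $r$ gives
\[
4\Delta\ge I_d(\theta)\,E_Q\left(\frac{(1-W)^2}{(2-W)^3}\right)\ge\frac{I_d(\theta)}8E_Q\big((1-W)^2\big).
\]

(ii) Define $W'$ from $\bm Z'$ in the same way as $W$ from $\bm Z$. Let $C_i$ be the event that $Z_0'>0$ and that $i$ is the first index maximizing $b_jZ_j'$. On $C_i$ we have $b_iZ_i'\ge W'Z_0'$. Hence, on $C_i\cap\{W'>W\}$, the point $\bm x'$ of Lemma \ref{lem:hidden}(ii) satisfies
\[
x_j'\ge\frac{x_ib_j}{b_i}\ge\frac{b_jr}W,\qquad x_0'\ge\frac{x_iW'}{b_i}\ge\frac{rW'}W.
\]
Put $u:=r(1+W'-W)$, so that $u\le rW'/W\le r/W$. On the event in \eqref{eq:mask} with $J=\{1,\dots,d\}\setminus\{i\}$, the integrand in Lemma \ref{lem:hidden}(ii) is at least $Z_i'r^2(W'-W)^2$. Integrating over $r$ as in (i), we obtain
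\[
64\Delta\ge I_{d-1}(\theta)\,E\big(Z_0Z_i'1_{C_i}(W'-W)_+^2\big).
\]
Multiply by $b_i\le1+\theta$, use $b_iZ_i'\ge W'Z_0'$ once more, and sum over $i$. This gives
\[
64\,d(1+\theta)\Delta\ge I_{d-1}(\theta)\,E_{Q\otimes Q}\big(W'(W'-W)_+^2\big).
\]
By symmetry, the last expectation equals
\[
\tfrac12E_{Q\otimes Q}\big(\max(W,W')(W'-W)^2\big)\ge\tfrac12E_{Q\otimes Q}\big(W'(W'-W)^2\big).
\]
Conditioning on $W'$ shows that this is at least $v\Var_Q(W)/2$.
\end{proof}

\subsection*{The comparison theorem}

We now let $t$ vary. For $\theta\ge0$ and $s,t\in[0,1]^k$ define
\begin{equation}\label{eq:b}
b_\theta(s,t):=\max\{b\ge0:\,E(bZ_s-Z_t)_+\le\theta\}.
\end{equation}
This number depends only on the bivariate $D$-norm of $(\eta_s,\eta_t)$. The expectation in \eqref{eq:b} is continuous in $(b,s,t)$, and it is strictly increasing in $b$ wherever it is positive. So $b_\theta(s,t)$ is continuous in $(\theta,s,t)$ for $\theta>0$. Moreover, $b_\theta(s,t)\downarrow b_0(s,t)$ as $\theta\downarrow0$, and $b_0(s,t)Z_s\le Z_t$ a.s.

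\begin{theorem}\label{the:main}
Let $\bm\eta$ be an SMSP and $\mathcal G$ a grid of $d$ points. Put
\[
\theta(t):=\frac{\min(1,150\,\Delta(t)^{1/d})}d,\qquad b_j(t):=b_{\theta(t)}(s_j,t),\qquad\bm g(t):=\frac{\bm b(t)}{\norm{\bm b(t)}_D}.
\]
Then $\hat\eta_t:=\psi_{\bm g(t)}(\obs)$ defines a max-stable interpolation, and
\[
E\big((\eta_t-\hat\eta_t)^2\big)\le6000\,\Delta(t)^{1/d},\qquad t\in[0,1]^k.
\]
\end{theorem}

\begin{proof}
Fix $t$ and put $\tau:=150\Delta^{1/d}$. If $\tau>1$, the bound follows from $\MSE(\bm g)\le2$.

Let $0<\tau\le1$, so that $\theta=\tau/d$. Restricting the integral to $u\ge d$ gives
\[
I_n(\theta)\ge(d^2+2d+2)e^{-d}(1-e^{-\tau})^n\ge5de^{-d}(1-e^{-\tau})^n.
\]
We have $e\tau/5\le1-e^{-\tau}\le\tau$ and $(\tau/5)^d\ge30\Delta$. Therefore
\[
I_d(\theta)\ge150d\Delta,\qquad I_{d-1}(\theta)\ge150d\Delta/\tau.
\]
Lemma \ref{lem:key}(i) yields $(1-v)^2\le32/150$, so $v\ge1/2$. Part (ii) then yields $\Var_Q(W)\le512\tau/150\le4\tau$. Since $\sum_jM_j(b_j)=\tau$, Lemma \ref{lem:normalize} gives $\MSE(\bm g)\le40\tau$, as claimed.

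Let $\Delta=0$. Lemma \ref{lem:key}(i) shows that $\max_jb_\theta(s_j,t)Z_j\ge Z_0$ a.s.\ for every $\theta>0$. Letting $\theta\downarrow0$ we get $\max_jb_0(s_j,t)Z_j=Z_0$ a.s. Thus $\norm{\bm b(t)}_D=1$, and $\MSE(\bm g)=0$ by Lemma \ref{lem:h}.

As $\Delta(s_j)=0$, the process $\hat{\bm\eta}$ interpolates the data. Its finite dimensional distributions are standard max-stable, because $\norm{\bm g(t)}_D=1$ and $\psi_{\bm g}$ commutes with maxima and positive factors.

It remains to prove that the paths are continuous. The process $\bm\eta$ is continuous and has identical margins, so it is continuous in $L^2$. Hence $\Delta(\cdot)$ is continuous, and $\bm g(\cdot)$ is continuous at every $t$ with $\Delta(t)>0$. Suppose that $\Delta(t)=0$, $t_n\to t$ and $\bm g(t_n)\to\bm g^*$. The error bound implies $\hat\eta_{t_n}\to\eta_t=\hat\eta_t$ in $L^2$, so $\psi_{\bm g^*}(\obs)=\psi_{\bm g(t)}(\obs)$ a.s. The continuous functions $\psi_{\bm g^*}$ and $\psi_{\bm g(t)}$ therefore agree on the support of $\obs$ in $(-\infty,0)^d$. The weight vectors form a compact set, so $t\mapsto\psi_{\bm g(t)}(\bm y)$ is continuous for every $\bm y$ in this support.
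\end{proof}

\begin{cor}\label{cor:all}
Let $\hat{\bm\eta}$ be any max-stable interpolation. For each $t$ there is a weight vector $\bm g(t)$ with $\hat\eta_t=\psi_{\bm g(t)}(\obs)$ a.s. In particular, $E((\eta_t-\hat\eta_t)^2)\ge\Lambda(t)$. If $\obs$ has full support in $(-\infty,0)^d$, then $\bm g(\cdot)$ is unique and continuous, and $g_i(s_j)=1(i=j)$.
\end{cor}

\begin{proof}
Apply Theorem \ref{the:main} to the SMSP $\hat{\bm\eta}$. Its values on the grid are $\obs$, and its function $\Delta(\cdot)$ vanishes. This gives the representation. Under full support, $\psi_{\bm g}(\obs)=\psi_{\bm g^*}(\obs)$ a.s.\ forces $\psi_{\bm g}=\psi_{\bm g^*}$ and thus $\bm g=\bm g^*$. This proves uniqueness and identifies $\bm g(s_j)$. If $t_n\to t$, every limit point $\bm g^*$ of $\bm g(t_n)$ represents $\hat\eta_t$ by continuity of the paths. So it equals $\bm g(t)$.
\end{proof}

Under full support, the max-stable interpolations are therefore exactly the discretized versions of \citet{fz17}.

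\begin{rem}
To achieve \eqref{eq:main} at a given $t$ one need not know $\Delta(t)$. It suffices to minimize \eqref{eq:mse} along the one-parameter family \eqref{eq:b}, in which $\theta$ plays the role of a bandwidth. By Jensen's inequality, the bound of Theorem \ref{the:main} also holds with both errors replaced by their integrals over $[0,1]^k$.
\end{rem}

\section{The worst case}

\subsection*{A shock model}

Our examples are shock models of the type introduced by \citet{mo67}. Fix $m\in\{1,\dots,d\}$ and $p>0$. Common shocks arrive according to a Poisson process with rate one. Each of them hits site $0$ and an independent, uniformly chosen set $S\subset\{1,\dots,d\}$ with $m$ elements. In addition, site $j\ge1$ suffers a private shock at an independent exponential time $F_j$ with rate $p$. Let $T_j$ be the first time at which site $j$ is hit, and put
\[
X_0:=T_0,\qquad X_j:=aT_j,\qquad a:=m/d+p.
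\]
Then $-\bm X$ is standard max-stable. With $\bm e_0,\dots,\bm e_d$ the unit vectors, a generator $\bm Z$ equals $2\bm e_0+(2/a)\sum_{j\in S}\bm e_j$ with probability $1/2$, and $(2dp/a)\bm e_j$ with probability $1/(2d)$ for each $j$.

\begin{lemma}\label{lem:shock}
In the shock model,
\begin{enumerate}[(i)]
\item $\Lambda\ge\frac3{16}\min_{J\subset\{1,\dots,d\}}\big(P(S\cap J=\emptyset)+2p\abs J\big)$,
\item $\Delta\le2\,d!\,p^d$ if $m=d$,
\item $\Delta\le5\left(m!\,p^{m-1}\right)^{1/2}$ if $m\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given a weight vector $\bm g$, put $\gamma_j:=g_j/a$ and $J:=\{j:\gamma_j>1/2\}$. Then
\[
E\big(h(Z_0,\hat Z)\big)=E\Big(h\big(1,\max_{j\in S}\gamma_j\big)\Big)+p\sum_j\gamma_j\ge\frac14P(S\cap J=\emptyset)+\frac p2\abs J.
\]
Now apply Lemma \ref{lem:h}.

(ii) Predict $T_0$ by $\max_jT_j=\min(T_0,\max_jF_j)$. By lack of memory, the MSE is $2P(T_0>\max_jF_j)\le2E((pT_0)^d)=2\,d!\,p^d$.

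(iii) Suppose that $F_j>T_0$ for at least two sites $j\ge1$ of the first common shock. Then $T_0$ is a.s.\ the smallest value that occurs more than once among $T_1,\dots,T_d$. The complementary event has probability at most $q:=mE((pT_0)^{m-1})=m!\,p^{m-1}$. Let $T_0'$ be a conditionally independent copy of $T_0$ given $T_1,\dots,T_d$. Then $P(T_0\ne T_0')\le2q$ and $E((T_0-T_0')^4)\le2E(T_0^4)=48$. The Cauchy--Schwarz inequality gives $2\Delta=E((T_0-T_0')^2)\le\sqrt{96q}$.
\end{proof}

\begin{exam}\label{exam:sharp}
For $\delta\in(0,1)$ take $m=d$ and $p=\delta^{1/d}/(2d)$. Lemma \ref{lem:shock} gives
\[
\Delta\le\delta,\qquad\Lambda\ge\frac{3p}8=\frac3{16d}\,\delta^{1/d}.
\]
So the exponent in \eqref{eq:main} cannot be increased, even if the constant may depend on $d$.
\end{exam}

\begin{rem}
The loss comes from requiring max-stability and determinism together. A draw from the conditional distribution of $\bm\eta$ given $\obs$, as in \citet{der13}, is an SMSP that interpolates the data, and its MSE is $2\Delta(t)$.
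\end{rem}

\subsection*{Dependence on the number of grid points}

For $\delta\in(0,1)$ let $\Omega_d(\delta)$ be the supremum of $\Lambda$ over all standard max-stable rv of dimension $d+1$ with $\Delta\le\delta$. So far we know that
\[
\frac3{16d}\,\delta^{1/d}\le\Omega_d(\delta)\le6000\,\delta^{1/d}.
\]
The upper bound is void unless $\delta$ is exponentially small in $d$. To go further we choose the weights at random, in the spirit of the randomized rounding of \citet{rt87}. Put $L:=\log(1/\delta)$ and
\[
\omega:=\begin{cases}\min(1,4d/L^2),&L\le2d,\\ e^2\delta^{1/d}/d,&L\ge2d.\end{cases}
\]

\begin{theorem}\label{the:worst}
There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $\delta\in(0,1)$,
\[
c\,\omega\le\Omega_d(\delta)\le C\,\omega\min\big(d,\log(e/\omega)\big).
\]
If $\delta\ge e^{-2d}$, then also $\Omega_d(\delta)\ge c\,\omega\log(e/\omega)$. Consequently, for any sequence $\delta_d\in(0,1)$ we have, as $d\to\infty$,
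\[
\Omega_d(\delta_d)\to0\quad\Longleftrightarrow\quad\frac{\log(1/\delta_d)}{\sqrt d}\to\infty.
\]
\end{theorem}

\begin{proof}
Write $\ell:=\log(e/\omega)\ge1$. The equivalence follows from the first display, so only the bounds have to be shown.

\emph{Upper bound.} The inequality $\Omega_d(\delta)\le C\omega d$ follows from Theorem \ref{the:main} if $L\ge2d$, and from $\omega\ge1/d$ and $\Lambda\le2$ otherwise. For the inequality $\Omega_d(\delta)\le C\omega\ell$ we may assume $\omega<1$. Put
\[
u:=\min(L/2,d),\qquad\rho:=\min(1,e^2\delta^{1/d}),\qquad\kappa:=\ell/u.
\]
In both ranges of $L$ we have
\begin{equation}\label{eq:param}
u\ge1,\qquad\omega=d\rho/u^2,\qquad\rho^{-d}e^u\delta=e^{-u}.
\end{equation}

Suppose first that $\kappa>1/3$. If $u=d$, then $d<3\ell$ and the bound $C\omega d$ suffices. If $u<d$, then $\omega\ge u^{-2}$ and hence $u<3(1+2\log u)$. This forces $u<25$ and $\omega>1/625$, so $\Lambda\le2$ suffices.

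Now let $\kappa\le1/3$, and take a rv with $\Delta\le\delta$. Let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$, independent of everything else, with expectation $\bar E$. Define $b_j$ by
\[
1-e^{-uM_j(b_j)}=\rho\,U_j^{1/\kappa}.
\]
Expanding the logarithm, we get
\[
\bar E\Big(\sum_jM_j(b_j)\Big)=\frac du\sum_{n\ge1}\frac{\rho^n\kappa}{n(n+\kappa)}\le\frac{2d\rho\kappa}u=2\omega\ell.
\]
For $w\in(0,1)$, the event $W\le w$ means that $b_j\le w/R_j$ for all $j$. Therefore
\begin{align*}
\bar E\big(Q(W\le w)\big)&\le E_Q\bigg(\Big(\rho^{-d}\prod_j\big(1-e^{-uM_j(w/R_j)}\big)\Big)^\kappa\bigg)\\
&\le\left(\rho^{-d}e^u\,Q(X_0>u,\ Y\le uw)\right)^\kappa\\
&\le\left(\frac{12\,e^{-u}}{(1-w)^3}\right)^\kappa\le\frac{\omega}{1-w}.
\end{align*}
The second step uses Jensen's inequality and \eqref{eq:mask}, conditionally on $\bm Z$. The third uses Markov's inequality, Lemma \ref{lem:hidden}(i) and \eqref{eq:param}. The last uses $\kappa\le1/3$, $12^{1/3}<e$ and $e^{-\kappa u}=\omega/e$. It follows that
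\[
\bar E\,E_Q\big((1-W)^2\big)=\int_0^12(1-w)\,\bar E\big(Q(W\le w)\big)\,dw\le2\omega.
\]
Averaging the second bound of Lemma \ref{lem:normalize} gives $\Lambda\le32\,\omega\ell$.

\emph{Lower bound.} Example \ref{exam:sharp} settles the case $L\ge2d$. Since $\omega\ell\le1$, it also settles the case $L\le2d$, $d<8$. So let $L\le2d$ and $d\ge8$. We show that $\Omega_d(\delta)\ge c\,\omega\ell$.

This time put $u:=\max(L/2,\sqrt d)\le d$, so that $\omega=d/u^2$. Take the shock model with
\[
n:=\lceil u/4\rceil,\qquad m:=n+1,\qquad p:=c_0/n,\qquad c_0:=e^{-16}/50.
\]
Note that $m\le u/4+2\le\min(u,d/2)$ and $m!\,p^{m-1}\le(2c_0)^n$. By Lemma \ref{lem:shock}(iii),
\[
\Delta\le5(2c_0)^{n/2}\le(50c_0)^{n/2}=e^{-8n}\le e^{-2u}\le\delta.
\]
Let $J\subset\{1,\dots,d\}$ and $j_0:=d\ell/(12u)$. We have $j_0\le d/4$, because $\ell\le1+2\log u\le3u$. If $\abs J\ge j_0$, then $p\abs J\ge c_0\,\omega\ell/12$. If $\abs J<j_0$, we use $1-y\ge e^{-2y}$ on $[0,2/3]$ to obtain
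\[
P(S\cap J=\emptyset)=\prod_{i=0}^{\abs J-1}\Big(1-\frac m{d-i}\Big)\ge\Big(1-\frac{4m}{3d}\Big)^{\abs J}\ge e^{-3uj_0/d}=e^{-\ell/4}.
\]
Finally, $e^{-\ell/4}\ge\frac34\ell e^{1-\ell}=\frac34\omega\ell$. Lemma \ref{lem:shock}(i) now gives $\Lambda\ge c\,\omega\ell$.
\end{proof}

\begin{rem}
For $\delta<e^{-2d}$ the two bounds differ by the factor $\min(d,\log(e/\omega))$. It stays bounded when $d$ is fixed. We have not determined the exact order in this range uniformly in $d$.
\end{rem}

\section{Nested grids in a fixed random field}

The shock models above change with $d$. We now fix an SMSP and a sequence of distinct points $s_1,s_2,\dots$, which need not be dense. Denote by $\Delta_d(t)$ and $\Lambda_d(t)$ the errors for the grid $\{s_1,\dots,s_d\}$. In this setting max-linear models are consistent whenever any method is.

\begin{prop}\label{prop:fixed}
Let $t\in[0,1]^k$. If $\Delta_d(t)\to0$ as $d\to\infty$, then $\Lambda_d(t)\to0$.
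\end{prop}

\begin{proof}
Let $A$ be the closure of $\{s_1,s_2,\dots\}$. Write $b_\theta(s):=b_\theta(s,t)$ and $V_\theta:=\sup_{s\in A}b_\theta(s)Z_s$.

Fix $\theta>0$. By continuity, dominated convergence and compactness, $A$ can be covered by open sets $N_1,\dots,N_n$ with
\[
E\Big(\inf_{s\in N_l}b_\theta(s)Z_s-Z_t\Big)_+\ge\theta/2,\qquad l=1,\dots,n.
\]
Given $d$, put $b_j:=b_\theta(s_j)$ for $j\le d$. For each $N_l$ that meets the grid, the set
\[
B_l:=\{\bm x:\ x_0>u,\ x_j\le b_ju\text{ whenever }s_j\in N_l\}
\]
satisfies $\mu(B_l)\ge u\theta/2$. So \eqref{eq:harris} gives
\[
P(X_0>u,\ X_j\le b_ju\text{ for all }j\le d)\ge e^{-u}\big(1-e^{-\theta u/2}\big)^n,
\]
where $n$ does not depend on $d$. Using this bound in place of \eqref{eq:mask}, the proof of Lemma \ref{lem:key}(i) yields $I_n(\theta/2)E_Q((1-W)^2)\le32\Delta_d(t)$. Since $W\le V_\theta/Z_t$ and $\Delta_d(t)\to0$, we conclude that $V_\theta\ge Z_t$ a.s.

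Now let $\theta\downarrow0$. If continuous functions on a compact set decrease pointwise, their maxima decrease to the maximum of the limit. Hence $V_\theta\downarrow V_0$. With probability one, $b_0(s)Z_s\le Z_t$ holds for all pairs $(s,b_0(s))$ in a countable dense subset of the graph of $b_0$. By continuity of the generator it then holds for all $s\in A$, so $V_0\le Z_t$ a.s. Thus $V_\theta\to Z_t$ a.s., and by dominated convergence also in $L^1$.

For fixed $\theta>0$ we have $\max_{j\le d}b_\theta(s_j)Z_{s_j}\uparrow V_\theta$ as $d\to\infty$. Therefore $Z_t$ is an $L^1$-limit of finite max-linear combinations of the $Z_{s_j}$, and these may be normalized to have mean one. Since $h(x,y)\le\abs{x-y}$ and $\Lambda_d(t)$ is nonincreasing in $d$, Lemma \ref{lem:h} completes the proof.
\end{proof}

\begin{rem}
The proposition fails for general max-stable sequences. Consider the shock model with infinitely many sites, in which $p\le1/2$ and each common shock hits all sites. Then $T_0=\sup_{j\ge1}T_j$ a.s., so $\Delta_d\to0$. But Lemma \ref{lem:shock}(i) gives $\Lambda_d\ge3p/8$ for every $d$.
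\end{rem}

\end{document}
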